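# The Exact Value of Logarithmically Many Additional Queries in Time-Varying Kernel Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a black-box objective keeps changing, bandit feedback usually leaves a regret that is linear in the number of rounds $T$. Mauduit, Berthier and Simonetto proposed to reduce it with additional noisy queries made at a vanishing rate, and asked how many are needed. We determine the smallest budget that can matter, with its exact constant. Let $\mathsf C$ be the Shannon capacity of one query. For every stationary ergodic objective, $c\log T$ queries remove at most a fraction $c\,\mathsf C$ of the optimal average bandit regret, and this bound is optimal for every $c\le1/\mathsf C$. In particular, there are objectives on which every bandit policy suffers almost the largest possible regret in every round, while $(1+\varepsilon)\log T/\mathsf C$ queries in total, at previously played points, bring the average regret below $\varepsilon$. Such objectives need long memory: if the past carries $o(\log T)$ nats about the next $T$ rounds, no sublinear budget improves the average regret.

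## 1 Introduction

A learner that optimizes a fixed function from noisy evaluations can make its average regret vanish (Srinivas et al., 2010). If the function never stops changing, this is usually impossible. Regret then grows linearly, and the quality of a policy is measured by the slope.

Mauduit, Berthier and Simonetto (2025a) relax bandit feedback by letting the learner re-evaluate points that it has already played. They aim to remove the linear regret with $o(1)$ such queries per round. It is not obvious that so few queries can affect the slope of a persistently changing problem. They carry only $o(T)$ nats, and a bandit learner can itself spend $o(T)$ rounds exploring at no asymptotic cost.

In this work, we show that they can remove nearly all of the regret, and we find exactly how few queries can do so. The threshold is $\log T/\mathsf C$ queries over the whole run. The lower bound holds for each stationary ergodic objective separately, without any parametric model of drift.

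### 1.1 Related work

Under a sublinear variation budget, minimax rates for kernel bandits are studied by Iwazaki and Takeno (2024) and Cai and Scarlett (2024). For persistent change, Bogunovic et al. (2016) prove linear regret in a Markov model, whose upper bounds were sharpened by Mandl and Kekkonen (2026). Bardou and Thiran (2025) relate linear regret to the temporal spectrum of a Gaussian prior. Min and Russo (2023) bound the slope by the entropy rate of the optimal action. These works do not consider a budget of additional queries.

Extra observations have been studied against a fixed comparator by Seldin et al. (2014), Degenne et al. (2018) and Bacchiocchi et al. (2026). In those settings the regret is already sublinear without them.

The closest works are those of Mauduit et al. The first (2025b) uses polylogarithmically many queries in each round. The second (2025a) uses a polynomial but sublinear total in an uncertainty-injection model with exponent $\alpha$. It also states that $O(T^{\alpha/(\alpha+1)})$ queries are insufficient when $\alpha>1$. Remark 1 explains why we use a different temporal assumption. We know of no earlier stationary objective on which $o(T)$ noisy evaluations provably change the optimal slope.

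Our construction borrows from oblivious transfer over noisy channels (Crépeau and Kilian, 1988), entropy splitting (Damgård et al., 2007), leftover hashing (Impagliazzo et al., 1989), and cutting and stacking (Shields, 1991). Our lower bound uses restarts whose runs have infinite mean length, an idea familiar from infinitely-armed bandits (Herschkorn et al., 1996).

### 1.2 Contributions

Let $v_{\rm b}$ denote the best average regret under bandit feedback.

1. **Algorithmic.** We construct objectives on which bandit feedback is almost useless, and a policy that tracks them almost perfectly with $(1+\varepsilon)\log T/\mathsf C$ queries (Theorem 2).
2. **Fundamental limits.** On every stationary ergodic objective with $v_{\rm b}>0$, the regrets $r_t$ and the query count $N_T$ of every online policy satisfy
$$\frac1{v_{\rm b}}\sum_{t\le T}\frac{\mathbb E r_t}{t}+\mathsf C\,\mathbb E N_T\ \ge\ (1-o(1))\log T$$
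(Theorem 9). Together, these results give the exact trade-off (Theorem 1).
3. **The role of memory.** The gain from any sublinear budget is bounded by the memory exponent $\iota$ of the objective, defined in (4). This exponent is zero for every finite-state hidden Markov model.

| Total queries | Average regret, every objective | Average regret, some objective |
|---|---|---|
| $o(\log T)$ | $\ge v_{\rm b}$ | $=v_{\rm b}$ |
| $c\log T$, $c<1/\mathsf C$ | $\ge(1-c\mathsf C)v_{\rm b}$ | $\le(1-c\mathsf C+\varepsilon)v_{\rm b}$ |
| $c\log T$, $c\ge1/\mathsf C$, or a larger $o(T)$ budget | $\ge(1-\iota)v_{\rm b}$ | $\le\varepsilon v_{\rm b}$ |

*Table 1: Optimal average regret as a function of the budget. The objective in the last column depends on $\varepsilon>0$.*

## 2 Problem setting

### 2.1 Regularity assumptions on the objective

Let $\mathcal D\subset\mathbb R^d$ be compact and infinite. Let $k$ be a continuous kernel whose RKHS $\mathcal H_k$ is dense in $C(\mathcal D)$, such as a squared exponential or Matérn kernel. In round $t\ge1$ the learner plays $x_t\in\mathcal D$ and observes
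$$y_t=f_t(x_t)+\xi_t,\qquad \xi_t\sim\mathcal N(0,\sigma^2),\quad\sigma>0.$$
The objective, the noise variables and the learner's random seed are independent. Regret is
$$r_t=\max f_t-f_t(x_t),\qquad R_T=\sum_{t\le T}r_t .$$

**Assumption 1 (Spatial regularity).** For some $B<\infty$, $\|f_t\|_{\mathcal H_k}\le B$ almost surely. Rewards are scaled so that $\|f_t\|_\infty\le1$, and hence $r_t\in[0,2]$.

**Assumption 2 (Temporal regularity).** The process $(f_t)_{t\in\mathbb Z}$ is stationary and ergodic.

**Remark 1.** Mauduit et al. (2025a) instead require the differences $(f_s(x)-f_t(x))_{s<t}$ to be independent. Imposed for every $t$, this excludes persistent change. Indeed, for $t\ge3$ the variables $d_s=f_s(x)-f_{t+1}(x)$, $s\le t$, are independent. So are $d_1-d_t$ and $d_2-d_t$, whose covariance is $\operatorname{Var}d_t$. As $d_t$ is centered, $f_{t+1}=f_t$ almost surely.

### 2.2 Regret with additional queries

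In round $t$ a policy may also make additional queries, each returning $f_t(x)$ at a chosen point $x$ with fresh $\mathcal N(0,\sigma^2)$ noise. Queries incur no regret, and $N_T$ is their number up to round $T$. A *bandit policy* makes none.

Our lower bounds allow adaptive queries anywhere, before or after the play. Our algorithm queries only after the play and only at previously played points, as in Mauduit et al. (2025a). As there, policies are online: they are not given a horizon. They may know the law of the objective. Define
$$v_{\rm b}=\inf_{\text{bandit policies}}\limsup_T\frac{\mathbb ER_T}{T},\qquad v(c)=\inf\Big\{\limsup_T\frac{\mathbb ER_T}{T}:\ \limsup_T\frac{\mathbb EN_T}{\log T}\le c\Big\}.$$

Logarithms are natural. Let $\mathsf C$ be the capacity of the channel $u\mapsto\mathcal N(u,\sigma^2)$ with inputs in $[-1,1]$.

**Theorem 1 (Exact trade-off).** *For every $c\ge0$,*
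$$\inf\frac{v(c)}{v_{\rm b}}=\max\{1-c\,\mathsf C,\ 0\},$$
*where the infimum is over objectives satisfying Assumptions 1–2 with $v_{\rm b}>0$.*

We use three classical facts about this channel.

- **(F1)** Capacity is attained by a finitely supported input. Its output law $\nu^*$ satisfies $\mathrm{KL}(\mathcal N(u,\sigma^2)\|\nu^*)\le\mathsf C$ for all $|u|\le1$ (Smith, 1971).
- **(F2)** If a finite input alphabet has capacity greater than $\rho$, then for all large $n$ it has a code of length $n$ with at least $e^{\rho n}$ words and maximal error probability $e^{-\Omega(n)}$ (Gallager, 1968).
- **(F3)** The alphabet $\{\pm a\}$ has capacity $(1+o(1))a^2/2\sigma^2$ as $a\to0$ (Guo et al., 2005).

We also use an interpolation property. Any values in $(-a,a)$ at finitely many points are taken by some $g\in\mathcal H_k$ with $\|g\|_\infty<a$. To see this, approximate a continuous interpolant, then correct the small errors with fixed RKHS functions dual to the point evaluations. These functions exist by density.

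## 3 The Relay algorithm

**Theorem 2 (Logarithmically many queries can be decisive).** *For every $\varepsilon>0$ there is an objective satisfying Assumptions 1–2, with finitely many possible values of $f_t$, such that:*

1. *every bandit policy has $\mathbb Er_t\ge2-\varepsilon$ for all $t$;*
2. *Algorithm 1 has $\limsup_T\mathbb ER_T/T\le\varepsilon$, and $N_T\le(1+\varepsilon)\log T/\mathsf C$ for all $T$ beyond a deterministic constant.*

The objective consists of nested blocks, each with a secret key. The key of a block tells the learner where to play in order to read the keys of its sub-blocks. The lowest keys locate the maximizer. Thus one key, bought with additional queries, unlocks an exponentially long stream of fresh information through ordinary plays.

### 3.1 Doors and vaults

Fix $0<\rho<\mathsf C$ and $0<\theta'<\theta<1$. A learner's *view* consists of its seed and everything it has observed. We start with a change of measure in the style of Arimoto (1973).

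**Lemma 3.** *Suppose that $n$ specified observations in an adaptive experiment $\mathbb P$ have means in $[-a,a]$. Let $\mathbb Q$ be the same experiment with these means replaced by zero, and put $\Gamma=na^2/2\sigma^2$. If $\mathbb Q(E)\le e^{-H}$ with $H>\Gamma$, then*
$$\mathbb P(E)\le\exp\big(-(\sqrt H-\sqrt\Gamma)^2\big).$$

*Proof.* Integrating one observation at a time gives $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^p\le e^{p(p-1)\Gamma}$ for $p>1$. By Hölder's inequality, $\log\mathbb P(E)\le(p-1)\Gamma-(1-1/p)H$. Take $p=\sqrt{H/\Gamma}$. ∎

A *door* displays a word that can be read with additional queries but not with bandit feedback.

**Lemma 4 (Doors).** *There are points $z_0,\dots,z_{K-1}$, with $K\ge2$, and a finite family of RKHS functions bounded by $1$, with which any $W\in\{0,1\}^s$ can be displayed in $n=\lceil s\log2/(\rho K)\rceil$ rounds. For all large $s$:*

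*(a) One query at each $z_i$ in each round recovers $W$, except with probability $e^{-\Omega(s)}$.*

*(b) Suppose that $W$ is uniform, independent of all other randomness, and has affected a bandit learner's view only through the door. Any guess based on this view and on the other randomness of the objective is correct with probability at most $2^{-\theta s}$.*

*Proof.* By (F1) and continuity, some finite $\mathcal U\subset(-1,1)$ has capacity greater than $\rho$. Choose $K$ such that $1-(2\sigma^2\rho K)^{-1/2}>\sqrt\theta$. For every vector in $\mathcal U^K$, fix an RKHS function bounded by $1$ that takes these values at $z_0,\dots,z_{K-1}$.

Encode $W$ by a code of length $Kn$ from (F2), and display $K$ symbols per round. This gives (a). If the learner's $n$ observations of the door are replaced by pure noise, its guess is correct with probability $2^{-s}$. Lemma 3 with $H=s\log2$ and $\Gamma=n/2\sigma^2$ gives (b). ∎

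A *vault* displays a content $\zeta\in\{0,1\}^{2s}$ that can be read with bandit feedback by anyone who knows a password $w\in\{0,1\}^s$.

Fix four RKHS functions bounded by $1.1$ that take the four sign patterns at $(z_0,z_1)$, and multiply them by $a\le1/2$. By (F3), we may take $a$ so small that $\{\pm a\}$ has capacity greater than $0.9\gamma$, where $\gamma=a^2/2\sigma^2$. Put $n=C_0s$ for a large integer constant $C_0$, and $q=\lceil0.8\,n\gamma/\log2\rceil$. By (F2), fix a code of length $n$ over $\{\pm a\}$ for $q$-bit messages. The vault has two phases.

1. For $j=1,\dots,s$, draw independent uniform messages $U_j^0,U_j^1\in\{0,1\}^q$. During $n$ rounds, display their codewords simultaneously at $z_0$ and $z_1$.
2. Put $U^w=(U_1^{w_1},\dots,U_s^{w_s})$. Draw a uniform binary $2s\times sq$ matrix $A$, and let $\chi=\zeta+AU^w$ modulo $2$. Display each bit of $(A,\chi)$ as a sign, at both points, for $n$ rounds.

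The total length is $O(s^4)$.

**Lemma 5 (Vaults).** *For $C_0$ large enough and all large $s$:*

*(a) A bandit learner that knows $w$ recovers $\zeta$, except with probability $2^{-s}$.*

*(b) Let $V$ be a bandit learner's view at the end of phase 1. Let $\Sigma$ be a random variable that determines $(w,\zeta)$. Suppose that $U$, $A$ and the noise of phase 1 are jointly independent of $\Sigma$ and the earlier view. Then there is a guess $\hat w=\hat w(U,V)$ such that*
$$\mathbb E\,\mathrm{TV}\big(\operatorname{Law}(A,\chi\mid\Sigma,V),\ \mathrm{Uniform}\big)\le\mathbb P(\hat w=w)+2^{-s}.$$

*Proof.* (a) Play $z_{w_j}$ during the $j$-th segment and decode $U_j^{w_j}$. Then read $(A,\chi)$ by averaging. The error probability is at most $se^{-\Omega(n)}+O(s^2q)e^{-n\gamma}$.

(b) The posterior of $U$ given $(\Sigma,V)$ is proportional to the product of the Gaussian likelihoods of phase 1, so it depends only on $V$. Call $U_j^i$ *exposed* if its true value has marginal posterior probability greater than $2^{-q/10}$. An exposed message belongs to a list of at most $2^{q/10}$ values determined by $V$.

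Let $E_j$ be the event that both $U_j^0$ and $U_j^1$ belong to their lists. If the observations of segment $j$ are replaced by pure noise, $V$ is independent of this pair. The probability of $E_j$ is then at most $2^{-1.8q}\le e^{-1.44n\gamma}$. Lemma 3 with $\Gamma=1.21n\gamma$ yields
$$\mathbb P(E_j)\le e^{-0.01n\gamma}.$$
Let $\hat w_j$ be the index of an exposed message in segment $j$, or $0$ if there is none. If all components of $U^w$ are exposed, then $\hat w=w$ or some $E_j$ occurs.

Now condition on $(\Sigma,V)$. Let $\mu$ be the posterior of $U^w$ restricted to tuples with an unexposed component, and let $|\mu|$ be its mass. Its atoms are at most $2^{-q/10}$. Two distinct tuples have the same image under $A$ with probability $2^{-2s}$, so
$$\mathbb E_A\big\|A_*\mu-|\mu|\,\mathrm{Uniform}\big\|_2^2\le\sum_u\mu(u)^2\le2^{-q/10}.$$
By Cauchy–Schwarz, the expected $\ell^1$ distance is at most $2^{s-q/20}$. Adding the remaining mass, the quantity in (b) is at most
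$$\mathbb P(\hat w=w)+se^{-0.01n\gamma}+2^{s-q/20}.$$
A large $C_0$ proves both claims. ∎

### 3.2 The objective

Take a large integer $s_0$ and an amplitude $b\in(0,1]$. In the rest of Section 3, $o(1)$ refers to $s_0\to\infty$, uniformly in $b$. Put
$$J=2^{s_0},\qquad s_\ell=s_0+\ell,\qquad m_\ell=\lceil2^{\theta's_\ell}\rceil,\qquad M_0=\lceil\sqrt J/b^2\rceil .$$

Choose continuous functions $\psi_1,\dots,\psi_J:\mathcal D\to[0,1]$ with maximum $1$ and disjoint supports avoiding $z_0$. Choose $g_j\in\mathcal H_k$ with $\|g_j\|_\infty\le1$ and $\|g_j-(2\psi_j-1)\|_\infty\le1/J$. For every $x$,
$$\max g_j\ge1-1/J,\qquad\sum_j(g_j(x)+1)\le3,\qquad\sum_j(g_j(x)+1)^2\le5. \tag{1}$$

A block of level $\ell$ has a uniform key $\kappa\in\{0,1\}^{s_\ell}$.

- A level-$0$ block consists of $M_0$ rounds with $f_t=b\,g_\kappa$, where keys are identified with $1,\dots,J$.
- A level-$\ell$ block, $\ell\ge1$, consists of $m_\ell$ *cells*. Each cell is a *header* followed by a level-$(\ell-1)$ block with a fresh key $\kappa'$.

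The header of the $i$-th cell contains, in order:

1. a *marker*, which is one round with $f_t=0$;
2. a door displaying a fresh uniform word $W\in\{0,1\}^{s_\ell}$;
3. a vault with password $W$ and content $(\kappa,i)$;
4. a vault with password $\kappa$ and content $\kappa'$, padded with zeros.

All keys, door words and vault variables $U,A$ are independent. A level-$\ell$ header has deterministic length $h_\ell=O(s_\ell^4)$, and a level-$\ell$ block has length $M_\ell=m_\ell(h_\ell+M_{\ell-1})$. Set $\delta_\ell=h_\ell/M_{\ell-1}$. Since $M_{\ell-1}\ge2^{\ell-1}M_0$,
$$\sum_{\ell\ge1}\delta_\ell=o(1)\,b^2,\qquad\sum_{\ell\ge1}\frac1{m_\ell}=o(1),\qquad\sum_{\ell\ge1}m_\ell2^{-\theta s_\ell}=o(1). \tag{2}$$
The level-$\ell$ blocks cover all but a fraction $\sum_{j>\ell}\delta_j$ of any higher block.

**Stationarity.** Let $P_\Lambda$ be the stationary law obtained by concatenating independent level-$\Lambda$ blocks and applying a uniform random shift. On a window of length $T$,
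$$\mathrm{TV}(P_\Lambda,P_{\Lambda+1})\le\delta_{\Lambda+1}+T/M_\Lambda.$$
Indeed, outside an event of this probability, the two windows can be coupled to lie at the same position inside a level-$\Lambda$ block. These distances are summable in $\Lambda$. Hence $P_\Lambda$ converges in total variation on every finite window to a stationary law. This law is our objective. It takes finitely many values in $\mathcal H_k$, so Assumption 1 holds.

**Ergodicity.** Let $\varphi\in[0,1]$ be a function of $p$ consecutive rounds, and fix $\ell$. Under $P_\Lambda$ with $\Lambda>\ell$, the level-$\ell$ blocks are i.i.d. given the shift. The average of $\varphi$ over $T\ge M_\ell$ positions is therefore within
$$\sum_{j>\ell}\delta_j+p/M_\ell+O\big(\sqrt{M_\ell/T}\big)$$
in $L^1$ of a constant that depends only on $\varphi$ and $\ell$. Let $\Lambda$, then $T$, then $\ell$ tend to infinity. The Birkhoff limit of $\varphi$ is constant, which proves Assumption 2.

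### 3.3 Regret in the pure bandit setting

**Proposition 6.** *Every bandit policy satisfies $\mathbb Er_t\ge(2-o(1))\,b$, uniformly in $t$ and in the policy.*

*Proof.* It suffices to prove this under $P_\Lambda$, uniformly in $\Lambda$. Condition on the shift. By (2), with probability $1-o(1)$ round $t$ lies in a level-$0$ block. Let $\mathcal B_0\subset\dots\subset\mathcal B_\Lambda$ be the blocks containing it, with keys $\kappa_0,\dots,\kappa_\Lambda$.

Call a header *relevant* if it precedes $\mathcal B_0$ and opens one of the $m_\ell$ cells of some $\mathcal B_\ell$. We help the learner in two ways. It starts before $\mathcal B_\Lambda$, and it receives the exact pair $(A,\chi)$ of each relevant vault at the end of phase 1. Let $\Sigma$ contain all the independent variables that define the objective, except the variables $U,A$ of relevant vaults.

Consider an *ideal* experiment in which every relevant $\chi$ is replaced by an independent uniform string. Before $\mathcal B_0$, the keys $\kappa_0,\dots,\kappa_\Lambda$ enter the objective only through these strings. In the ideal experiment, the keys are therefore independent of the view up to $\mathcal B_0$ together with the variables $U$.

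Generate both experiments by drawing $\Sigma$ and then the view, step by step. A vault's variables $U$ are fresh when it starts and are never used after $(A,\chi)$ is revealed. So the two experiments have the same transition kernels, except at the steps that reveal $(A,\chi)$. Coupling them until they first disagree bounds their total variation distance by the sum, over these steps, of the expected distance between the kernels. The expectations may be taken in the ideal experiment.

Apply Lemma 5(b) to each such step of level $\ell$. In the first vault of a header, the password is guessed with probability at most $2^{-\theta s_\ell}$, by Lemma 4(b). In the second, it is guessed with probability $2^{-s_\ell}$, by independence. The total distance is at most
$$\sum_\ell m_\ell\big(2^{-\theta s_\ell}+3\cdot2^{-s_\ell}\big)=o(1).$$

Finally, modify the ideal experiment by giving all observations in $\mathcal B_0$ the mean $-b$. Then $x_t$ is independent of $\kappa_0$. By (1), its expected regret with respect to $b\,g_{\kappa_0}$ is at least $(2-4/J)b$. Also by (1), the KL divergence from this experiment to the ideal one is at most
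$$\frac{5M_0b^2}{2\sigma^2J}=o(1).$$
Since $r_t\le2b$ in $\mathcal B_0$, Pinsker's inequality completes the proof. ∎

### 3.4 Algorithm overview

We first define how to *follow* a block with a presumed key $\kappa$, without additional queries. At level $0$, play a maximizer of $g_\kappa$ for $M_0$ rounds. At a higher level, treat each cell in turn: wait for the second vault, open it with $\kappa$, and follow the sub-block with the key obtained. Waiting means playing $z_0$. This schedule does not depend on whether the keys are correct.

> **Algorithm 1: Relay**
>
> 1. Play $z_0,\dots,z_{K-1}$ once each.
> 2. For at most $M_0+1$ rounds, play $z_0$ and query it a fixed large number of times. Stop as soon as the round's empirical mean exceeds $-b/4$, which signals a marker.
> 3. For $\ell=1,2,\dots$:
>    - read a level-$\ell$ door with additional queries;
>    - open the first vault to obtain $(\kappa,i)$, replacing an invalid index by $m_\ell$;
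>    - follow the rest of cell $i$, and cells $i+1,\dots,m_\ell$, with key $\kappa$;
>    - wait one round for the next marker.

### 3.5 Regret and query complexity

**Proposition 7.** *Algorithm 1 satisfies $\mathbb Er_t\le o(1)\,b$, uniformly over $t>K+M_0+1$. Uniformly over all outcomes, $\limsup_TN_T/\log T\le1/(\theta'\rho)$.*

*Proof.* Fix $t$ and work under $P_\Lambda$ with $M_{\Lambda-1}\ge t$. Call the shift *good* if round $K+1$ lies in a level-$0$ block, and no block of level below $\Lambda$ containing that round is in the last cell of its parent. By (2), the shift is good with probability $1-o(1)$.

For a good shift, the level-$(\ell-1)$ block containing round $K+1$ is immediately followed by a level-$\ell$ header. This is what iteration $\ell$ expects. Moreover, round $t$ lies in the same level-$\Lambda$ block as round $K+1$.

Since $b\,g_j(z_0)\le-b/2$, step 2 finds the first marker with probability $1-o(1)$ if it uses enough queries. Suppose that round $t$ lies in a level-$0$ block. The algorithm has the correct key for this block provided that it correctly decodes:

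- the door and the first vault read in each iteration;
- the second vaults on the chain of blocks leading down to round $t$.

There are at most three such decodings per level. By Lemmas 4(a) and 5(a), they all succeed except with probability $\sum_\ell e^{-\Omega(s_\ell)}=o(1)$.

A level-$0$ round costs nothing with the correct key, and at most $2b$ otherwise. A header round costs at most $2$ and has probability $o(1)b^2$. Letting $\Lambda\to\infty$ proves the regret bound.

For the query count, suppose that the last door started by round $T$ has level $\ell\ge3$. Iteration $\ell-1$ lasted at least $M_{\ell-2}$ rounds, whatever was decoded. Thus
$$\log T\ge\theta'\log2\sum_{j=1}^{\ell-2}s_j,\qquad N_T\le N_{\rm init}+\sum_{j=1}^{\ell}\Big(\frac{s_j\log2}{\rho}+K\Big),$$
where the constant $N_{\rm init}$ bounds the cost of step 2. The first inequality gives $\ell=O(\sqrt{\log T})$. Hence $N_T\le\log T/(\theta'\rho)+O(\sqrt{\log T})$. ∎

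*Proof of Theorem 2.* Choose $\rho$ and $\theta'<\theta$ with $\theta'\rho>\mathsf C/(1+\varepsilon)$. Take $b=1$ and $s_0$ large, and apply Propositions 6 and 7. ∎

In Theorem 2 the RKHS bound depends on $\varepsilon$. It can be prescribed, at the price of a larger constant in the budget.

**Corollary 8.** *For every $B>0$ there is $c_B<\infty$, depending only on $B,\sigma,k,\mathcal D$, with the following property. For every $\varepsilon>0$, some objective satisfying Assumptions 1–2 with this $B$ has $v_{\rm b}>0$ and $v(c_B)\le\varepsilon v_{\rm b}$.*

*Proof.* Decrease $a$ until the four vault functions have norm at most $B$. Use them for the doors as well, with $K=2$ and $\rho=0.8\gamma$. Lemma 3 then gives Lemma 4(b) with $\theta=0.01<(1-1.1/\sqrt{1.6})^2$. Take $\theta'=\theta/2$ and $c_B=1/(\theta'\rho)$. Choose $s_0$ large, and then $b$ so small that $\|bg_j\|_{\mathcal H_k}\le B$ for all $j$. The claim follows because Propositions 6 and 7 are uniform in $b$. ∎

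## 4 Lower bounds on the number of queries

**Setting and notations.** The objective is now any stationary ergodic process with $\|f_t\|_\infty\le1$ and $v_{\rm b}>0$. No RKHS assumption is needed. Its predictive information (Bialek et al., 2001) is
$$\mathcal I_T=I\big((f_t)_{t\le0};\,f_1,\dots,f_T\big), \tag{3}$$
and we define its memory exponent as
$$\iota=\liminf_T\ \mathcal I_T/\log T. \tag{4}$$

**Theorem 9.** *(a) Every online policy satisfies*
$$\frac1{v_{\rm b}}\sum_{t\le T}\frac{\mathbb Er_t}{t}+\mathsf C\,\mathbb EN_T\ge(1-o(1))\log T .$$
*(b) Every online policy with $\mathbb EN_T=o(T)$ satisfies $\limsup_T\mathbb ER_T/T\ge(1-\iota)v_{\rm b}$.*

The proof lets a bandit learner invent the answers to the queries. The learner restarts with a probability proportional to its current loss divided by the age of its current run. If invented answers are lucky often enough, runs have infinite mean length, and the restarts cost nothing on average.

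### 4.1 Restarting a bandit policy

**Proposition 10.** *For each $T$, let $\pi_T$ be a bandit policy. Let $\mathbb Q_T$ be the joint law of $f_1,\dots,f_T$ and of its random draws, plays and observations up to round $T$. Let $\mathbb P_T$ be another law of these variables, under which the objective has the same marginal and the noises $y_t-f_t(x_t)$ are i.i.d. $\mathcal N(0,\sigma^2)$. Then*
$$\frac1{v_{\rm b}}\sum_{t\le T}\frac{\mathbb E_{\mathbb P_T}r_t}{t}+\mathrm{KL}(\mathbb P_T\|\mathbb Q_T)\ge(1-o(1))\log T .$$

*Proof.* Fix $\beta>1/v_{\rm b}$, and take $\eta\in(0,1)$ so small that
$$\frac1{(1-\eta)\beta}+\eta<v_{\rm b}. \tag{5}$$

*Step 1: an observable loss.* Let $\bar f=\mathbb E\max f_1$. For $t\ge L$, let $\lambda_t$ be the projection onto $[0,2]$ of $\bar f-\frac1L\sum_{s=t-L+1}^ty_s$. Then
$$\Big|\lambda_t-\frac1L\sum_{s=t-L+1}^tr_s\Big|\le\Big|\bar f-\frac1L\sum_{s=t-L+1}^t\max f_s\Big|+\Big|\frac1L\sum_{s=t-L+1}^t\xi_s\Big|. \tag{6}$$
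By the ergodic theorem, we can fix $L$ so that the right side has expectation at most $\eta$. This bound holds under every policy and under every $\mathbb P_T$.

Fix an integer $u_0\ge\max\{L,\beta/\eta\}$, and define
$$\Phi_T(f)=\mathbb E_{\mathbb Q_T}\Big[\exp\Big(-\beta\sum_{u=u_0}^T\frac{\lambda_u}{u}\Big)\ \Big|\ f_1,\dots,f_T\Big].$$
We claim that, for every $\delta\in(0,1)$,
$$\Pr\big(\Phi_T\ge T^{-1+\delta}\big)<\delta\quad\text{for all large }T. \tag{7}$$
Suppose not. Choose increasing horizons $T_j$ that violate (7) and satisfy $T_j^\delta\ge4^j$. Steps 2–4 construct a bandit policy that contradicts (5).

*Step 2: the policy.* The policy proceeds in runs. A run draws an index $j\ge1$ with probability $2^{-j}$ and, independently, a delay $D\ge0$ with probability $2^{-D-1}$. It waits $D$ rounds and then starts $\pi_{T_j}$ afresh.

The $u$-th round of $\pi_{T_j}$ has *age* $u$, and it is *active* if $u\ge u_0$. After an active round $t$ of age $u$, the run ends with probability $1-e^{-\beta\lambda_t/u}$. Since $u_0\ge L$, this decision uses only the current run's observations.

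*Step 3: restarts are rare.* Let $\tau$ be the length of a run begun in round $1$. Let $G$ be the event that $\Phi_{T_j}\ge T_j^{-1+\delta}$ for infinitely many $j$. Its probability is at least $\delta$. For $f\in G$,
$$\mathbb E[\tau\mid f,D=0]\ge2^{-j}\,T_j\,\Phi_{T_j}(f)\ge2^j$$
for infinitely many $j$. By ergodicity, almost every $f$ has a forward shift in $G$. Every delay has positive probability, so $\mathbb E[\tau\mid f]=\infty$ almost surely.

Put $\mu_n(f)=\mathbb E[\min(\tau,n)\mid f]$. Given $H>0$, choose $n$ with $\Pr(\mu_n<H)\le1/H$. Let $S_t$ indicate that a run begins in round $t$, and let $f^{(t)}$ be the objective shifted so that round $t$ becomes round $1$. Runs are disjoint and use fresh randomness, so
$$\mathbb E\sum_{t\le T}S_t\,\mu_n(f^{(t)})\le T+n.$$
Separate the rounds according to whether $\mu_n(f^{(t)})\ge H$. By stationarity,
$$\mathbb E\sum_{t\le T}S_t\le\frac{T+n}{H}+\frac TH.$$
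As $H$ is arbitrary, the expected number of runs begun by round $T$ is $o(T)$. Each run has at most $u_0+1$ inactive rounds in conditional expectation. Hence the expected number of inactive rounds is also $o(T)$.

*Step 4: restarts pay for the loss.* In an active round $t$ of age $u$, the run ends with probability at least $(1-\eta)\beta\lambda_t/u$, because $u\ge\beta/\eta$ and $\lambda_t\le2$. The final ages of the runs that end by round $T$ add up to at most $T$. Therefore
$$(1-\eta)\beta\ \mathbb E\sum_{\substack{t\le T\\ t\text{ active}}}\lambda_t\ \le\ \mathbb E\sum_{t\le T}\operatorname{age}(t)\,\mathbf 1\{\text{a run ends in round }t\}\ \le\ T.$$
With Step 3 and (6), this gives
$$\mathbb ER_T\le\Big(\frac1{(1-\eta)\beta}+\eta\Big)T+o(T).$$
By (5), this contradicts the definition of $v_{\rm b}$. So (7) holds.

*Step 5: change of measure.* Since $\Phi_T\le1$, (7) implies $\mathbb E[-\log\Phi_T]\ge(1-o(1))\log T$. Apply the Gibbs inequality $-\log\mathbb E_Qe^{-X}\le\mathbb E_PX+\mathrm{KL}(P\|Q)$ conditionally on the objective, and average:
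$$(1-o(1))\log T\le\beta\sum_{u=u_0}^T\frac{\mathbb E_{\mathbb P_T}\lambda_u}{u}+\mathrm{KL}(\mathbb P_T\|\mathbb Q_T).$$
When (6) is inserted, each $r_t$ receives weight at most $\frac1L\sum_{u=t}^{t+L-1}\frac1u\le\frac1t$. The sum is thus at most
$$\sum_{t\le T}\frac{\mathbb E_{\mathbb P_T}r_t}{t}+\eta(1+\log T).$$
Divide by $\log T$ and take lower limits. Then let $\eta\downarrow0$ and $\beta\downarrow1/v_{\rm b}$, using $r_t\le2$. ∎

### 4.2 Quantitative bounds on $N_T$

*Proof of Theorem 9.* (a) Let $\mathbb P_T$ be the law of the given policy. Let $\pi_T$ simulate it, answering every additional query with an independent draw from $\nu^*$. If the simulated queries in some round never end, $\pi_T$ plays a fixed point from then on.

The two experiments differ only in the answers to the queries. By the chain rule and (F1),
$$\mathrm{KL}(\mathbb P_T\|\mathbb Q_T)\le\mathsf C\,\mathbb EN_T.$$
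Proposition 10 gives the claim.

(b) Let $v=\limsup_T\mathbb ER_T/T$, and fix $T$. Average the quantity
$$F(s)=\frac1{v_{\rm b}}\sum_{t\le T}\frac{\mathbb Er_{s+t}}t+\mathsf C\,\mathbb E[N_{s+T}-N_s]$$
over $s\le S$, and let $S\to\infty$. Since $\mathbb EN_S=o(S)$, some $s$ satisfies $F(s)\le(v/v_{\rm b})(1+\log T)+1$.

Let $V_s$ be the policy's view after round $s$. Let $\mathbb P_T$ describe $V_s$ together with rounds $s+1,\dots,s+T$. Let $\pi_T$ draw a view from the marginal law of $V_s$, independently of the objective, and continue the policy from it with invented answers as in (a). By stationarity, Proposition 10 applies. The chain rule gives
$$\mathrm{KL}(\mathbb P_T\|\mathbb Q_T)\le I(V_s;f_{s+1},\dots,f_{s+T})+\mathsf C\,\mathbb E[N_{s+T}-N_s].$$
Given $(f_t)_{t\le s}$, the view $V_s$ is independent of the future of the objective. The mutual information is therefore at most $\mathcal I_T$, and
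$$(v/v_{\rm b})\log T+\mathcal I_T\ge(1-o(1))\log T.$$
Dividing by $\log T$ gives $v/v_{\rm b}+\iota\ge1$. ∎

*Proof of Theorem 1.* If $\limsup_T\mathbb ER_T/T=v$, summation by parts gives $\sum_{t\le T}\mathbb Er_t/t\le(v+o(1))\log T$. Theorem 9(a) then shows that $v(c)\ge(1-c\mathsf C)v_{\rm b}$ for every objective.

Conversely, take the objective of Theorem 2, for which $v_{\rm b}\ge2-\varepsilon$. Run Algorithm 1 with probability $p=\min\{1,c\mathsf C/(1+\varepsilon)\}$, and otherwise play a fixed point. This policy respects the budget, so $v(c)\le2(1-p)+\varepsilon$. Let $\varepsilon\to0$. ∎

**Discussion.** Theorem 9(b) explains why the objective of Section 3 has structure at every time scale. If $f_t$ is emitted by a stationary Markov chain $(X_t)$, then $\mathcal I_T\le I(X_0;X_1)$. This is finite for every finite state space and for every finite-dimensional Gaussian autoregression with nondegenerate innovations. For bounded ergodic objectives of these kinds, no $o(T)$ query schedule improves the optimal average regret.

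Three limits of our results should be noted. The extremal objectives are engineered: they show that Theorem 9(a) cannot be improved, and are not proposed as models of applications. In Theorem 2, $\varepsilon$ is fixed before the objective, so the average regret obtained is arbitrarily small but not zero. Finally, Theorem 9(a) constrains all time scales together, so it does not bound the final regret of a policy tuned to a single known horizon.

## 5 Conclusion

A vanishing rate of additional queries can remove almost all the regret of a persistently changing kernel bandit. The smallest budget with which this is possible is $\log T/\mathsf C$, and smaller budgets remove at most a proportional share. Any gain from a sublinear budget also requires the objective to have at least logarithmic predictive information. Open directions include the exact constant under a prescribed RKHS norm, the optimal constant in the memory bound, and natural long-memory models in which sublinear budgets help.
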